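\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\con}{con}

\title{A Short Proof of Pattern Convergence for Polyhedral Regularizers under General Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the limit theorem of Hejn\'y, Wallin and Bogdan for the error and the pattern of an $M$-estimator with a polyhedral penalty. Under stochastic Lipschitz differentiability, the rescaled error solves the limiting convex problem \emph{exactly}, once the score is shifted by $o_p(1)$. The scores that produce a given pattern form a finite union of convex sets, so pattern convergence follows from the portmanteau lemma. The original Lipschitz assumption on the Hessian is not needed.

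The original statement omits two conditions that its proof uses: a bound on the remainder beyond the $n^{-1/2}$ scale, and a nonsingular score covariance. We show that it is false without either one. We impose the first in a form that is necessary as well as sufficient, and that every convex loss satisfies.
\end{abstract}

\section{Introduction}

Penalties such as the Lasso, Fused Lasso and SLOPE produce estimates with exact zeros and ties. This structure is called the \emph{pattern} of the estimate. An arbitrarily small perturbation can destroy a tie, so a limit law for the estimation error does not by itself give a limit law for the pattern.

We study this question in fixed dimension for the estimator
\begin{equation}\label{estimator}
\hat\theta_n\in\argmin_{\theta\in\Theta}\ \frac1n\sum_{i=1}^n\ell(X_i,\theta)+n^{-1/2}f(\theta),
\qquad f(\theta)=\max_{1\le i\le k}v_i^T\theta+g(\theta),
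\end{equation}
where $v_1,\dots,v_k\in\R^p$ and $g:\R^p\to\R$ is convex and differentiable. The loss $\ell$ need not be convex or differentiable.

The limit law of the error was found by Knight and Fu \cite{KF} for Lasso-type least squares. Germain and Roueff \cite{GR} treated penalized $M$-estimators under Pollard's stochastic differentiability \cite{Pollard}. Pattern convergence was studied for SLOPE in \cite{HWB23}, and proved for least squares with any polyhedral penalty in \cite{HWBK}, by means of Hausdorff convergence of subdifferentials. To cover general losses, Hejn\'y, Wallin and Bogdan \cite{HWB} introduced \emph{stochastic Lipschitz differentiability} (SLD). Their proof uses the rate and argmax theorems of empirical process theory, a Skorokhod coupling and a projection onto the pattern space. It also needs a lemma that keeps the optimal subgradient away from the relative boundary of the subdifferential.

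Theorems~\ref{thm:dist} and~\ref{thm:pattern} below give the main results of \cite{HWB}, which carry the same numbers there, with none of these tools. Our statements differ from theirs in two ways.
\begin{itemize}
\item We drop the Lipschitz condition on the Hessian, and obtain convergence on every convex Borel set.
\item We state two conditions that \cite{HWB} uses without listing them. Step~2 of the proof of its Theorem~3.2 bounds the remainder on a ball of fixed radius, although the hypotheses control it only on balls of radius $O(n^{-1/2})$. The lemma in its Appendix~A.7 requires the limiting score to have a density. Examples~\ref{ex:rate} and~\ref{ex:singular} show that the theorems are false as printed, so neither condition can be deleted.
\end{itemize}

Section~\ref{sec:sd} expands the objective, and Section~\ref{sec:main} proves the two theorems. Section~\ref{sec:recovery} derives the limiting law of the pattern of $\hat\theta_n$. Section~\ref{sec:examples} verifies the remainder condition for the usual classes of losses and gives the counterexamples. Section~\ref{sec:discussion} is a brief discussion.

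\subsection{Overview of the argument}

Let $\hat u_n$ be the rescaled error, $W_n$ the normalized score, and $T(w)$ the solution of the limiting convex problem with score $w$. The rescaled objective equals the limiting objective, with score $W_n$, plus a remainder. If the remainder is uniformly small, then
\[
\hat u_n=T(W_n)+o_p(1),
\]
which says nothing about ties. Under SLD the remainder has a small Lipschitz constant, and this lets us move the error inside $T$:
\[
\hat u_n=T(W_n+o_p(1)).
\]
The pattern of $T(w)$ is locally constant at almost every $w$, so an error in this position is harmless.

Several ingredients come from earlier work. The description \eqref{preimage} of pattern events by convex sets of scores is taken from the least squares proof in \cite[Theorem~3.3]{HWBK}; for the Lasso it is the polyhedral selection event of \cite{LSST}. The closest argument for other losses is that of Perry, Panigrahi and Witten \cite[Lemma~4]{PPW}. They express a support selection event through a score perturbed by $o_p(1)$, assuming that the loss is differentiable and that the empirical gradient has a Taylor expansion. Solution maps of linearized problems are classical in stochastic programming \cite{KR,Shapiro}. Passing from a Lipschitz perturbation to a small subgradient is familiar from applications of Ekeland's principle \cite{Ekeland}. Our contribution is the observation that this last step turns SLD directly into the exact identity above, with no derivative of the loss.

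\subsection{Model assumptions and notation}

The setting is that of \cite{HWB}. The observations $X_1,X_2,\dots$ are i.i.d.\ copies of a random vector $X$, and $\Theta\subset\R^p$. The loss is Borel in $x$ and continuous in $\theta$. The risk $G(\theta)=\E[\ell(X,\theta)]$ is finite and has a unique minimizer $\theta_0$, which is an interior point of $\Theta$. We take $\hat\theta_n$ to be any measurable minimizer in \eqref{estimator}, and write
\begin{gather*}
\hat u_n=\sqrt n(\hat\theta_n-\theta_0),\qquad
G_n(\theta)=\frac1n\sum_{i=1}^n\ell(X_i,\theta),\\
\nu_n\varphi=\frac1{\sqrt n}\sum_{i=1}^n\big(\varphi(X_i)-\E[\varphi(X)]\big).
\end{gather*}
The closed Euclidean ball of radius $M$ about $0$ is denoted by $B_M$, the convex hull by $\con$, and the directional derivative of $f$ by $f'(\theta_0;u)$.

We use the following textbook facts about finite convex functions on $\R^p$ \cite[Chapter~VI]{HUL}. Subdifferentials are nonempty, compact and convex, and the subdifferential of a sum is the sum of the subdifferentials. A point is a minimizer if and only if $0$ is a subgradient there. The subdifferential of a finite maximum of linear functions is the convex hull of the active gradients, and that of $\|\cdot\|$ at $0$ is $B_1$. A differentiable convex function has a continuous gradient. We also use that the boundary of a convex subset of $\R^p$ has Lebesgue measure zero \cite{Lang}.

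\section{Stochastic differentiability}\label{sec:sd}

Let $\triangle$ be an $\R^p$-valued Borel function with $\triangle(X)$ integrable. It plays the role of the gradient of the loss at $\theta_0$. Define the remainders $\tilde r$ and $r$ by
\begin{equation}\label{expansion}
\ell(x,\theta)=\ell(x,\theta_0)+(\theta-\theta_0)^T\triangle(x)+\tilde r(x,\theta),
\qquad \tilde r(x,\theta)=\|\theta-\theta_0\|\,r(x,\theta),
\end{equation}
with $r(x,\theta_0)=0$.

\begin{definition}[\cite{HWB}]
The loss is \emph{locally stochastically differentiable} at $\theta_0$ if, for every $M>0$,
\begin{equation}\label{local}
\sup_{\|\theta-\theta_0\|\le M/\sqrt n}|\nu_nr(\cdot,\theta)|=o_p(1).
\end{equation}
It is \emph{stochastically Lipschitz differentiable} (SLD) at $\theta_0$ if, for every $M>0$, the Lipschitz constant of $\theta\mapsto\nu_n\tilde r(\cdot,\theta)$ on the same ball is $o_p(1)$.
\end{definition}

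Since $\tilde r(\cdot,\theta_0)=0$, SLD implies \eqref{local}.

Put $W_n=-\nu_n\triangle$ and $\theta=\theta_0+u/\sqrt n$. The error $\hat u_n$ minimizes, over $\sqrt n(\Theta-\theta_0)$, the function
\begin{align}
V_n(u)&=n\big(G_n(\theta)-G_n(\theta_0)\big)+\sqrt n\big(f(\theta)-f(\theta_0)\big)\nonumber\\
&=n\big(G(\theta)-G(\theta_0)\big)-u^TW_n+\|u\|\,\nu_nr(\cdot,\theta)+\sqrt n\big(f(\theta)-f(\theta_0)\big).\label{Vn}
\end{align}
Let $I_0$ be the set of indices $i$ that maximize $v_i^T\theta_0$. For $\theta$ near $\theta_0$, no other index can maximize $v_i^T\theta$. Hence, for such $\theta$,
\begin{equation}\label{penalty}
f(\theta)-f(\theta_0)=\max_{i\in I_0}v_i^T(\theta-\theta_0)+g(\theta)-g(\theta_0).
\end{equation}
In particular, $f'(\theta_0;u)=\max_{i\in I_0}v_i^Tu+u^T\nabla g(\theta_0)$. The next lemma is a version of \cite[Lemma~2.5]{HWB} with a weaker assumption on $G$.

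\begin{lemma}\label{lem:remainder}
Suppose that $\nabla G$ exists near $\theta_0$ and is differentiable at $\theta_0$, with derivative $C$. Define $Q$ and $R_n$ by
\begin{equation}\label{decomposition}
Q(u)=\tfrac12u^TCu+f'(\theta_0;u),\qquad V_n(u)=Q(u)-u^TW_n+R_n(u),
\end{equation}
and fix $M>0$. Under \eqref{local}, $\sup_{B_M}|R_n|=o_p(1)$. Under SLD, the Lipschitz constant of $R_n$ on $B_M$ is $o_p(1)$.
\end{lemma}

\begin{proof}
By \eqref{Vn} and \eqref{penalty}, for large $n$ and all $u\in B_M$ we have $R_n(u)=\sqrt n\,\nu_n\tilde r(\cdot,\theta)+H_n(u)$, where
\[
H_n(u)=n\big(G(\theta)-G(\theta_0)\big)-\tfrac12u^TCu+\sqrt n\big(g(\theta)-g(\theta_0)\big)-u^T\nabla g(\theta_0).
\]
The random term is at most $M|\nu_nr(\cdot,\theta)|$ in absolute value, and its Lipschitz constant in $u$ equals that of $\nu_n\tilde r(\cdot,\theta)$ in $\theta$. Since $\nabla G(\theta_0)=0$,
\[
\nabla H_n(u)=\big(\sqrt n\,\nabla G(\theta)-Cu\big)+\big(\nabla g(\theta)-\nabla g(\theta_0)\big)\longrightarrow0
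\]
uniformly on $B_M$. As $H_n(0)=0$, both $\sup_{B_M}|H_n|$ and the Lipschitz constant of $H_n$ on $B_M$ tend to zero.
\end{proof}

\section{Asymptotic distribution of patterns}\label{sec:main}

\subsection{Patterns and the solution map}

\begin{definition}[\cite{HWBK,HWB}]
The \emph{pattern} of $u\in\R^p$ is the index set $I_f(u)=\argmax_{1\le i\le k}v_i^Tu$. Random vectors $\hat u_n$ converge \emph{in pattern} to $\hat u$ if $\PP[I_f(\hat u_n)=\mathfrak p]\to\PP[I_f(\hat u)=\mathfrak p]$ for every pattern $\mathfrak p$.
\end{definition}

For nonempty $J\subset I_0$, put
\[
D_J=\Big\{u:\argmax_{i\in I_0}v_i^Tu=J\Big\},\qquad S_J=\nabla g(\theta_0)+\con\{v_i:i\in J\}.
\]
The sets $D_J$ partition $\R^p$. Each $D_J$, and likewise each set $\{u:I_f(u)=\mathfrak p\}$, is defined by finitely many linear equations and strict linear inequalities, so it is convex and Borel.

From now on $C$ is positive definite, with smallest eigenvalue $\lambda$. Let $T(w)$ be the unique minimizer of $Q(u)-u^Tw$ over $\R^p$. Then
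\begin{equation}\label{kkt}
u=T(w)\iff w\in\partial Q(u),\qquad\text{and}\qquad \partial Q(u)=Cu+S_J\ \text{ for }u\in D_J.
\end{equation}
Since $Q$ is a quadratic form plus a convex function,
\begin{equation}\label{strong}
Q(u')-Q(u)-w^T(u'-u)\ge\tfrac\lambda2\|u'-u\|^2\qquad\text{for }u=T(w)\text{ and all }u'.
\end{equation}
Take $u'=T(w')$ and add the inequality with $w$ and $w'$ exchanged. This gives $\lambda\|T(w')-T(w)\|\le\|w'-w\|$, so $T$ is continuous.

\subsection{Main results}

The regularity conditions of \cite{HWB} are as follows.
\begin{itemize}
\item[i)] The local condition \eqref{local} holds.
\item[ii)] $G$ is twice differentiable at $\theta_0$, with positive definite Hessian $C$.\footnote{We mean this in the usual sense, stated in Lemma~\ref{lem:remainder}. For Theorem~\ref{thm:dist} a second-order Taylor expansion of $G$ at $\theta_0$ is enough, since it already gives $\sup_{B_M}|H_n|\to0$.}
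\item[iii)] $\E[\triangle(X)]=0$, and $C_\triangle=\E[\triangle(X)\triangle(X)^T]$ is finite.
\item[iv)] $\hat\theta_n$ is uniformly tight: for each $\varepsilon>0$ there is a compact $K\subset\Theta$ with $\PP[\hat\theta_n\notin K]\le\varepsilon$ for all large $n$.
\item[v)] For each compact $K\subset\Theta$, $\sup_{\theta\in K}|\ell(X,\theta)|$ has an integrable upper bound.
\end{itemize}
The missing bound on the remainder is
\begin{itemize}
\item[vi)] $|\nu_nr(\cdot,\hat\theta_n)|\le O_p(1)+o_p(1)\,\|\hat u_n\|$.
\end{itemize}
It follows from the bound used in \cite{HWB}, from Pollard's stochastic differentiability, or from convexity of the loss; see Proposition~\ref{prop:vi}. With $W\sim\mathcal N(0,C_\triangle)$, the limit in both theorems is
\[
\hat u=T(W)=\argmin_{u\in\R^p}\Big\{\tfrac12u^TCu-u^TW+f'(\theta_0;u)\Big\}.
\]

\begin{theorem}\label{thm:dist}
Under i)--v), $\hat u_n$ converges in distribution to $\hat u$ if and only if vi) holds.
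\end{theorem}

\begin{theorem}\label{thm:pattern}
Assume i)--vi) and SLD. Then $\hat u_n=T(\widetilde W_n)$ for random vectors $\widetilde W_n=W_n+o_p(1)$. If $C_\triangle$ is nonsingular, then
\[
\PP[\hat u_n\in A]\longrightarrow\PP[\hat u\in A]\qquad\text{for every convex Borel set }A\subset\R^p,
\]
and $\hat u_n$ converges to $\hat u$ both in distribution and in pattern.
\end{theorem}

By iii) and the central limit theorem, $W_n\to W$ in distribution. The first proof is the classical comparison argument of \cite{Pollard}, with the penalty included.

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
If $\hat u_n$ converges in distribution, then $\hat u_n=O_p(1)$. By i), $\nu_nr(\cdot,\hat\theta_n)=o_p(1)$, so vi) holds. We now prove the converse.

\medskip\noindent\textbf{Step 1:} (consistency)\\
Take $K$ as in iv), enlarged to contain $\theta_0$. On $K$ the loss is continuous in $\theta$ and has an integrable envelope. Under these conditions the uniform law of large numbers \cite[Lemma~2.4]{NM} states that $G$ is continuous on $K$ and $\sup_K|G_n-G|=o_p(1)$. On the event $\{\hat\theta_n\in K\}$, comparing $\hat\theta_n$ with $\theta_0$ in \eqref{estimator} gives
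\[
G(\hat\theta_n)-G(\theta_0)\le2\sup_K|G_n-G|+2n^{-1/2}\sup_K|f|=o_p(1).
\]
Outside any neighborhood of $\theta_0$, the function $G-G(\theta_0)$ has a positive lower bound on $K$. Since $\varepsilon$ in iv) is arbitrary, $\hat\theta_n\to\theta_0$ in probability.

\medskip\noindent\textbf{Step 2:} (rate)\\
Fix $v\in\partial f(\theta_0)$, so that $f(\theta)-f(\theta_0)\ge v^T(\theta-\theta_0)$. By \eqref{Vn}, Step~1 and the Taylor expansion of $G$,
\[
0\ge V_n(\hat u_n)\ge\big(\tfrac\lambda2-o_p(1)\big)\|\hat u_n\|^2-\big(\|W_n\|+\|v\|+|\nu_nr(\cdot,\hat\theta_n)|\big)\|\hat u_n\|.
\]
With vi) this gives $(\lambda/2-o_p(1))\|\hat u_n\|\le O_p(1)$, that is, $\hat u_n=O_p(1)$.

\medskip\noindent\textbf{Step 3:} (limit)\\
The vector $u_n^*=T(W_n)$ converges in distribution to $\hat u$. It is therefore $O_p(1)$, and lies in the domain of $V_n$ with probability tending to one. In that case $V_n(\hat u_n)\le V_n(u_n^*)$, so \eqref{strong} and Lemma~\ref{lem:remainder} give
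\[
\tfrac\lambda2\|\hat u_n-u_n^*\|^2\le R_n(u_n^*)-R_n(\hat u_n)=o_p(1).
\]
Slutsky's lemma finishes the proof.
\end{proof}

From this proof, the next one needs only the rate $\hat u_n=O_p(1)$.

\begin{proof}[Proof of Theorem~\ref{thm:pattern}]
Let $\widetilde W_n$ be the point of $\partial Q(\hat u_n)$ nearest to $W_n$. It is measurable, since on $\{\hat u_n\in D_J\}$ it is a continuous function of $(\hat u_n,W_n)$. By \eqref{kkt}, $\hat u_n=T(\widetilde W_n)$.

\medskip\noindent\textbf{Step 1:} (the shift of the score is small)\\
Fix $M$, take $n$ so large that $V_n$ is defined on $B_M$, and let $L_n$ be the Lipschitz constant of $R_n$ on $B_M$. Suppose that $\|\hat u_n\|<M$ and $L_n<\infty$. Since $\hat u_n$ minimizes $V_n$, \eqref{decomposition} shows that it minimizes
\[
u\mapsto Q(u)-u^TW_n+L_n\|u-\hat u_n\|
\]
over $B_M$. This function is convex, so the minimum is global and
\[
0\in\partial Q(\hat u_n)-W_n+L_nB_1.
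\]
In other words, $\|\widetilde W_n-W_n\|\le L_n$. By Lemma~\ref{lem:remainder}, $L_n=o_p(1)$ for each $M$. As $\hat u_n=O_p(1)$, we conclude that $\widetilde W_n=W_n+o_p(1)$. Hence $\widetilde W_n\to W$ and $\hat u_n\to\hat u$ in distribution.

\medskip\noindent\textbf{Step 2:} (portmanteau)\\
Let $A$ be convex and Borel. By \eqref{kkt}, the Borel set
\begin{equation}\label{preimage}
T^{-1}(A)=\bigcup_{u\in A}\partial Q(u)=\bigcup_{J}\big(C(A\cap D_J)+S_J\big)
\end{equation}
is a finite union of convex sets. Its boundary lies in the union of their boundaries, and so has Lebesgue measure zero. If $C_\triangle$ is nonsingular, then $W$ has a density, and the portmanteau lemma gives
\[
\PP[\hat u_n\in A]=\PP[\widetilde W_n\in T^{-1}(A)]\longrightarrow\PP[W\in T^{-1}(A)]=\PP[\hat u\in A].
\]
The choice $A=\{u:I_f(u)=\mathfrak p\}$ gives convergence in pattern.
\end{proof}

For singular $C_\triangle$, the last display remains valid for every Borel set $A$ such that $W$ almost surely avoids the boundary of $T^{-1}(A)$.

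\section{Pattern recovery}\label{sec:recovery}

The limiting law of the pattern of $\hat\theta_n$ itself, described in \cite[Corollary~3.4]{HWBK} and \cite[Section~4]{HWB}, can be read off from \eqref{preimage}.

\begin{corollary}
Assume i)--vi) and SLD, and let $C_\triangle$ be nonsingular. For every nonempty $J\subset I_0$,
\[
\PP[I_f(\hat\theta_n)=J]\longrightarrow\PP[W\in CD_J+S_J].
\]
In particular, $\PP[I_f(\hat\theta_n)=I_f(\theta_0)]\to\PP[W\in CD_{I_0}+\partial f(\theta_0)]$.
\end{corollary}

\begin{proof}
With probability tending to one, $\hat\theta_n$ is so close to $\theta_0$ that $I_f(\hat\theta_n)\subset I_0$. Then $I_f(\hat\theta_n)=J$ if and only if $\hat u_n\in D_J$. Apply Theorem~\ref{thm:pattern} and \eqref{preimage} with $A=D_J$, and note that $S_{I_0}=\partial f(\theta_0)$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Losses that satisfy the remainder condition}

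\begin{proposition}\label{prop:vi}
Under i)--v), each of the following implies vi).
\begin{itemize}
\item[(a)] For some $\delta>0$, $\sup_{\|\theta-\theta_0\|\le\delta}|\nu_nr(\cdot,\theta)|=O_p(1)$.
\item[(b)] The loss is stochastically differentiable in the sense of \cite{Pollard}: whenever $\delta_n\downarrow0$,
\[
\sup_{\|\theta-\theta_0\|\le\delta_n}\frac{|\nu_nr(\cdot,\theta)|}{1+\sqrt n\|\theta-\theta_0\|}=o_p(1).
\]
\item[(c)] $\Theta$ is convex and $\ell(x,\cdot)$ is convex for every $x$.
\end{itemize}
\end{proposition}

\begin{proof}
The proof of consistency did not use vi). So there are $\delta_n\downarrow0$ with $\PP[\|\hat\theta_n-\theta_0\|>\delta_n]\to0$. Cases (a) and (b) follow on setting $\theta=\hat\theta_n$.

For (c) we use the standard convexity argument \cite{HP}. For $v\in\partial f(\theta_0)$ and $\|u\|=M$,
\[
V_n(u)\ge\tfrac\lambda2M^2-M(\|W_n\|+\|v\|)-\sup_{B_M}|R_n|.
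\]
Given $\varepsilon>0$, choose $M$ so that the right side is positive with probability at least $1-\varepsilon$ for all large $n$. A convex function that vanishes at $0$ and is positive on this sphere is also positive outside it. Hence $\hat u_n=O_p(1)$, and i) gives vi).
\end{proof}

Case (a) is the bound used in Step~2 of the proof of \cite[Theorem~3.2]{HWB}. Case (c) covers all the losses in \cite[Section~5]{HWB}, namely those of generalized linear, Huber and quantile regression.

\subsection{Two counterexamples}

Besides i)--v) and SLD, \cite[Theorem~3.3]{HWB} assumes that $\nabla^2G$ exists near $\theta_0$ and is Lipschitz at $\theta_0$. Both examples below have a quadratic risk and satisfy all of these hypotheses.

\begin{example}[Condition vi) cannot be dropped]\label{ex:rate}
Let $\Theta=[-1,1]$ and $f(\theta)=|\theta|$. Let $X=(Z,S,\tau)$ have independent components, with $Z$ and $S$ uniform on $\{-1,1\}$, and $\PP[\tau\le t]=t^3$ for $0\le t\le1$. Put $\phi(t)=\min\{(|t|-1)_+,1\}$ and
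\[
\ell(X,\theta)=\tfrac12\theta^2-Z\theta+S\tau^{-2}\phi(\theta/\tau),
\]
where the last term is read as $0$ if $\tau\le0$.

Since $\E[\tau^{-2}]=3$, condition v) holds and $G(\theta)=\theta^2/2$. Thus $\theta_0=0$, and ii) and iii) hold with $\triangle=-Z$ and $C=C_\triangle=1$. Condition iv) holds because $\Theta$ is compact. Let $m_n=\min_{i\le n}\tau_i$. The process $\nu_n\tilde r(\cdot,\theta)=n^{-1/2}\sum_iS_i\tau_i^{-2}\phi(\theta/\tau_i)$ vanishes for $|\theta|\le m_n$, and
\begin{equation}\label{mn}
\PP[\sqrt n\,m_n\le M]\le M^3/\sqrt n\longrightarrow0.
\end{equation}
So SLD and i) hold as well.

For $n>8$, let $E_n$ be the event that some $i\le n$ has $\tau_i\le n^{-1/3}$ and $S_i=-1$, while $\tau_j>2n^{-1/3}$ for all other $j\le n$. Then
\[
\PP[E_n]=\tfrac12(1-8/n)^{n-1}\longrightarrow e^{-8}/2.
\]
On $E_n$ the point $\theta=2m_n$ lies in $\Theta$, and only the $i$th term involving $\phi$ is nonzero there. Therefore
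\[
V_n(2\sqrt n\,m_n)\le2n^{1/3}+2n^{1/6}(|W_n|+1)-n^{2/3}.
\]
For $|u|\le\sqrt n\,m_n$, on the other hand, $V_n(u)=u^2/2-uW_n+|u|\ge-W_n^2/2$. As $W_n=O_p(1)$, we have $|\hat u_n|>\sqrt n\,m_n$ on $E_n$, apart from an event of vanishing probability. By \eqref{mn},
\[
\liminf_{n\to\infty}\PP[|\hat u_n|>M]\ge e^{-8}/2\qquad\text{for every }M.
\]
Thus $\hat u_n$ is not tight and has no limit in distribution.
\end{example}

\begin{example}[Nonsingularity of $C_\triangle$ cannot be dropped]\label{ex:singular}
Consider the Lasso in a noiseless linear model. Let $\Theta=\R^2$, $f(\theta)=\|\theta\|_1$, $\theta_0=\mathbf 1=(1,1)^T$ and $y=x^T\theta_0$. Here $x=(\xi,\xi+\eta)^T$, with $\xi$ and $\eta$ independent standard normal. For the loss $(y-x^T\theta)^2/2$ we may take $\triangle=0$, and then
\[
C_\triangle=0,\qquad C=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad \hat u=-C^{-1}\mathbf 1=(-1,0)^T.
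\]
Conditions ii), iii) and v) are clear. With $C_n=n^{-1}\sum_ix_ix_i^T$,
\[
\nu_n\tilde r(\cdot,\theta)=\tfrac12\sqrt n\,(\theta-\theta_0)^T(C_n-C)(\theta-\theta_0).
\]
On $\|\theta-\theta_0\|\le M/\sqrt n$ its Lipschitz constant is at most $M\|C_n-C\|=o_p(1)$. This gives SLD and i).

With probability tending to one, $C_n$ is positive definite and $\theta_0-n^{-1/2}C_n^{-1}\mathbf 1$ has positive entries. This point is then stationary for the strictly convex objective, so $\hat u_n=-C_n^{-1}\mathbf 1$. In particular, iv) and vi) hold. However, the second coordinate of $-C_n^{-1}\mathbf 1$ is $\sum_i\xi_i\eta_i/(n\det C_n)$, which is almost surely nonzero. Two vectors have the same Lasso pattern exactly when they have the same signs. Hence $\PP[I_f(\hat u_n)=\mathfrak p]\to0$ for $\mathfrak p=I_f((-1,0)^T)$, whereas $\PP[I_f(\hat u)=\mathfrak p]=1$.
\end{example}

\section{Discussion}\label{sec:discussion}

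The proof separates the roles of the assumptions. Conditions iv)--vi) serve only to give $\hat u_n=O_p(1)$. SLD converts the remainder into a shift of the score. The polyhedral form of the penalty makes the expansion \eqref{penalty} exact and the union \eqref{preimage} finite.

Once the rate is known, the proof of Theorem~\ref{thm:pattern} uses only local minimality. It therefore applies to every $\sqrt n$-consistent sequence of local minimizers, which is useful for nonconvex losses. Nor does it use independence or normality. Given the rate and a decomposition \eqref{decomposition} whose remainder has Lipschitz constant $o_p(1)$ on each ball, it is enough that $W_n$ converge in distribution to a random vector with a density.

\begin{thebibliography}{99}

\bibitem{Ekeland} I.~Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.}, 47:324--353, 1974.

\bibitem{GR} J.-F.~Germain and F.~Roueff. Weak convergence of the regularization path in penalized M-estimation. arXiv:0809.0064, 2008.

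\bibitem{HWB23} I.~Hejn\'y, J.~Wallin, and M.~Bogdan. Weak pattern convergence for SLOPE and its robust versions. arXiv:2303.10970, 2023.

\bibitem{HWB} I.~Hejn\'y, J.~Wallin, and M.~Bogdan. Asymptotic distribution of low-dimensional patterns induced by non-differentiable regularizers under general loss functions. arXiv:2506.12621, 2025. Numbering follows the revised version; an earlier version states both main results as Theorem~3.1.

\bibitem{HWBK} I.~Hejn\'y, J.~Wallin, M.~Bogdan, and M.~Kos. Unveiling low-dimensional patterns induced by convex non-differentiable regularizers. arXiv:2405.07677, 2024.

\bibitem{HUL} J.-B.~Hiriart-Urruty and C.~Lemar\'echal. \emph{Convex Analysis and Minimization Algorithms~I}. Springer, 1993.

\bibitem{HP} N.~L.~Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. Preprint, 1993; arXiv:1107.3806.

\bibitem{KR} A.~J.~King and R.~T.~Rockafellar. Asymptotic theory for solutions in statistical estimation and stochastic programming. \emph{Math. Oper. Res.}, 18:148--162, 1993.

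\bibitem{KF} K.~Knight and W.~Fu. Asymptotics for lasso-type estimators. \emph{Ann. Statist.}, 28:1356--1378, 2000.

\bibitem{Lang} R.~Lang. A note on the measurability of convex sets. \emph{Arch. Math.}, 47:90--92, 1986.

\bibitem{LSST} J.~D.~Lee, D.~L.~Sun, Y.~Sun, and J.~E.~Taylor. Exact post-selection inference, with application to the lasso. \emph{Ann. Statist.}, 44:907--927, 2016.

\bibitem{NM} W.~K.~Newey and D.~McFadden. Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, volume~4, pages 2111--2245. Elsevier, 1994.

\bibitem{PPW} R.~Perry, S.~Panigrahi, and D.~Witten. Post-selection inference for penalized M-estimators via score thinning. arXiv:2601.13514, 2026.

\bibitem{Pollard} D.~Pollard. New ways to prove central limit theorems. \emph{Econometric Theory}, 1:295--313, 1985.

\bibitem{Shapiro} A.~Shapiro. Asymptotic behavior of optimal solutions in stochastic programming. \emph{Math. Oper. Res.}, 18:829--845, 1993.

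\end{thebibliography}

\end{document}
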